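\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{remark}[theorem]{Remark}

\def\rit{\mathbb{R}}
\def\fmodel{\check{f}}

\begin{document}

\title{The optimal rate of accelerated proximal bundle algorithms\\ under the classical descent test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a proximal bundle method can be accelerated by moving its stability centers, when its serious steps are decided by the classical descent test. With exact proximal points of parameter $\mu$, momentum reduces the error after $N$ steps from order $\mu R^2/N$ to order $\mu R^2/N^2$. We prove that under the descent test the best possible error on Lipschitz convex functions has order $\mu R^2\ln N/N^2$. If the Lipschitz constant is unrestricted, no rule for the centers improves on the order of the classical method. More generally, we find the minimax error on every H\"older class up to constant factors. It is attained by a new algorithm which applies momentum once per block of logarithmically many ordinary serious steps. The lower bound holds for every deterministic choice of the centers, even when all cuts are kept.
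\end{abstract}

\section{Introduction}
Let $f:\rit^n\to\rit$ be a convex function, known through an oracle that returns its value and one subgradient at a given point. We are interested in the problem
\begin{equation}\label{pb}
f^*=\min_{x\in\rit^n}f(x),
\end{equation}
and we suppose that it has a solution $x^*$ within distance $R$ of a starting point $x^0$. For $\mu>0$, the proximal point of $x$ is the minimizer in the definition of the Moreau-Yosida regularization
$$
F_\mu(x)=\min_{z\in\rit^n}\Big\{f(z)+\frac{\mu}{2}\|z-x\|^2\Big\}.
$$
After $N$ exact proximal steps the error is $O(\mu R^2/N)$ \cite{Gul91}. G\"uler \cite{Gul92} showed that Nesterov's momentum \cite{Nes83} reduces it to $O(\mu R^2/N^2)$. Neither estimate involves a Lipschitz constant.

A proximal bundle method replaces $f$ by a cutting-plane model $\fmodel\le f$. It computes the proximal point $z$ of the \emph{stability center} $x$ for this model, and refines the model until the \emph{descent test}
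\begin{equation}\label{test}
f(z)\le f(x)-\sigma\,[f(x)-\fmodel(z)],\qquad 0<\sigma<1,
\end{equation}
is satisfied. This completes a \emph{serious step}. The classical method takes $z$ as its next center. It needs no sequence of tolerances, and its error after $N$ serious steps is $O(1/N)$, see \cite{HUL93,Kiw00,DG23} and \eqref{classical} below.

Ouorou \cite{Ouo20} proposed to keep $\mu$ fixed and to obtain the centers from a fast gradient iteration on $F_\mu$. His estimates consist of a term $O(\mu R^2/N^2)$ and a weighted sum of the model errors $f(z)-\fmodel(z)$. He also suggested ending each bundle loop by \eqref{test}, and reported experiments with $\sigma=1/2$. In that case the model errors are no longer prescribed, and the estimates give no rate. This raises the question studied here: \emph{what is the best rate that a choice of the centers can achieve under the descent test?}

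We answer it up to constant factors. Suppose that $f(x^0)-f^*\le\mu R^2$, which can always be arranged by increasing $R$, and that for some $\nu\in[0,1]$ and $H>0$,
\begin{equation}\label{holder}
\|g-g'\|\le H\|z-z'\|^\nu\quad\text{for all }z,z'\in\rit^n,\ g\in\partial f(z),\ g'\in\partial f(z').
\end{equation}
An $M$-Lipschitz function satisfies \eqref{holder} with $\nu=0$ and $H=2M$. Set
\begin{equation}\label{Lambda}
q=\frac{H}{\mu}\Big(\frac{N^{3/2}}{R}\Big)^{1-\nu},\qquad
\Lambda=\frac{\ln q}{\ln\frac{1}{1-\sigma}}.
\end{equation}
We prove in Theorem~\ref{main} that for $q\ge1$ the minimax error after $N$ serious steps has order
\begin{equation}\label{rate}
\mu R^2\,\min\Big\{\frac1N,\ \frac{1+\Lambda}{N^2}\Big\}.
\end{equation}
On Lipschitz functions the optimal rate is therefore $\ln N/N^2$. Without a bound on $H$ it is $1/N$, however close $\sigma$ is to $1$.

The reason is that an extrapolated center may lie on a steep part of the graph of $f$, and a serious step need only remove a fraction $\sigma$ of the resulting excess. One extrapolation can thus cost about $\Lambda$ serious steps. Our algorithm extrapolates once every $T=O(1+\Lambda)$ serious steps and uses the whole block as one proximal step with parameter $\mu/T$. This is why \eqref{rate} contains $\Lambda$ rather than $\Lambda^2$.

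Accelerated proximal point methods are known to tolerate errors that decay at a prescribed rate \cite{Gul92,SV12}, or that are small compared with the squared length of the step \cite{MS13,BTB23}. The test \eqref{test} guarantees neither. Generic acceleration schemes such as \cite{LMH15,CJJS22} work with solvers that reduce the error of a subproblem by a given factor, but they may start the solver away from the proximal center, whereas \eqref{test} always measures progress from the center. Other acceptance tests for bundle methods are studied in \cite{LM21}. Accelerated bundle methods for smooth functions are given in \cite{FS25,LMZ25,ZYYW26}. The closest of these to our work is that of Liao, Madden and Zheng \cite{LMZ25}, which keeps the descent test and reaches $O(1/N^2)$ for smooth $f$ with suitably chosen parameters. Under H\"older smoothness, the classical method is analyzed in \cite{LiZh26}, and an accelerated variant is analyzed in \cite{LZ26b} under quadratic growth. To our knowledge, no accelerated rate was known under \eqref{test} for general nondifferentiable functions, and no lower bound took this test into account.

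Throughout, $\|\cdot\|$ is the Euclidean norm, $[a]_+=\max\{a,0\}$ and $\theta=1-\sigma$. Thus \eqref{test} reads $f(z)\le\theta f(x)+\sigma\fmodel(z)$. The \emph{cut} at a point $z$ is the affine function $f(z)+\langle g,\cdot-z\rangle$ returned by the oracle.

Section~\ref{sec-alg} presents the algorithm and Section~\ref{sec-conv} its complexity estimate. In Section~\ref{sec-low} we prove the lower bound, deduce \eqref{rate} and discuss some special cases. Section~\ref{sec-con} concludes.

\section{A new algorithm}\label{sec-alg}
\subsection{The serious step as an oracle}
The bundle is a finite set of affine minorants of $f$, and $\fmodel$ denotes their maximum. Unless we say otherwise, it is empty at the start of an algorithm and no cut is ever deleted.

\begin{algorithm}\label{sso}
{\tt Serious Step Oracle (SSO) at $x\in\rit^n$}
\begin{enumerate}
\item[0.] Call the oracle of $f$ at $x$ and put the cut in the bundle.
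\item[1.] Compute the solution $z$ (the \emph{trial point}) and the optimal value $\Phi$ of
\begin{equation}\label{qp}
\min_{z\in\rit^n}\Big\{\fmodel(z)+\frac{\mu}{2}\|z-x\|^2\Big\}.
\end{equation}
\item[2.] Call the oracle of $f$ at $z$, check \eqref{test}, and then put the new cut in the bundle.
\item[3.] If \eqref{test} was satisfied, return $z$ and $\Phi$. Otherwise (\emph{null step}) go to Step 1.
\end{enumerate}
\end{algorithm}

It is classical that SSO stops after finitely many null steps whenever $x$ is not a minimizer \cite[Chapter XV]{HUL93}. If a call does not stop, then its center solves \eqref{pb}, and we disregard this case in the upper bounds. Since $\fmodel(z)\le\Phi\le\fmodel(x)\le f(x)$, the output satisfies
\begin{equation}\label{testPhi}
f(z)\le\theta f(x)+\sigma\Phi\le f(x).
\end{equation}

\subsection{Momentum at every serious step}
With the test \eqref{test}, the algorithm FPBA1 of \cite{Ouo20} starts from $y^0=x^0$ and iterates
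\begin{equation}\label{fpba}
y^{k+1}=\text{output of SSO at }x^k,\qquad x^{k+1}=y^{k+1}+\alpha_k(y^{k+1}-y^k).
\end{equation}
Nesterov's coefficients satisfy $\alpha_0=0$ and $1/4\le\alpha_k\le1$ for $k\ge1$. The next example shows that the extrapolation can raise $f(x^k)$ so much that the test is passed without any progress.

\begin{proposition}\label{stall}
Let $\mu=1$, $n\ge3$, $M\ge2\theta^{-2}$ and
$$
f(z)=M\max_{1\le i\le n}\max\{z_i,\,-4z_i/\theta\},\qquad x^0=(\theta^{-2},\theta^{-1},1,\ldots,1).
$$
Suppose that the oracle returns an active affine piece with smallest index $i$. Then \eqref{fpba} gives $f(y^k)-f^*\ge\theta^2[f(x^0)-f^*]$ for all $k\le n-1$.
\end{proposition}
\begin{proof}
We have $f^*=0$ and $f(x^0)=M\theta^{-2}$. It suffices to show that $y^k=\bar y^k$, where $\bar y^k$ is $x^0$ with its first $k$ coordinates replaced by $0$.

The cut at $x^0$ is $Mz_1$. The first trial point has $z_1\le-\theta^{-2}$, fails the test, and yields the cut $-4Mz_1/\theta$. The second trial point is $\bar y^1$. It is accepted because $\fmodel(\bar y^1)=0$ and $f(\bar y^1)=\theta f(x^0)$.

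Let $1\le k\le n-2$ and assume the claim up to $k$. Then $x^k$ is $y^k$ with its $k$th coordinate replaced by $-\alpha_{k-1}x^0_k$. Hence $f(x^k)\ge M/\theta$, and after Step 0 the bundle consists of $Mz_i$ for $i\le k+1$ and $-4Mz_i/\theta$ for $i\le k$. All these cuts vanish at $\bar y^{k+1}$. The vector $x^k-\bar y^{k+1}$ has a nonpositive $k$th entry, a positive $(k+1)$st entry, no other nonzero entry, and $\ell_1$-norm at most $2/\theta\le M$. It therefore lies in the convex hull of the gradients of the cuts, so $\bar y^{k+1}$ solves \eqref{qp}. This point is accepted since $f(\bar y^{k+1})=M\le\theta f(x^k)$.
\end{proof}

For $n\ge\max\{3,2\theta^{-4}\}$ we may take $R=\|x^0\|$ and $M=\theta^2R^2$. Then $f(x^0)-f^*=\mu R^2$, and the error stays at or above $\theta^2\mu R^2$ for $n-1$ serious steps. On the same function the classical method has error at most $\mu R^2/(\sigma k)$ after $k$ serious steps, by \eqref{classical}.

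\subsection{A block proximal bundle algorithm}
Fix an integer $T\ge1$ and set $\tau=T/\mu$. A \emph{block} started at $x$ consists of $T$ steps of the classical method: $c^0=x$, and $(c^t,\Phi_t)$ is the output of SSO at $c^{t-1}$ for $t=1,\ldots,T$. Let $\fmodel_t$ be the model that produced $c^t$. The objective in \eqref{qp} is $\mu$-strongly convex, so
\begin{equation}\label{onecut}
f(z)\ge\fmodel_t(z)\ge\Phi_t+\frac\mu2\|z-c^t\|^2-\frac\mu2\|z-c^{t-1}\|^2,\qquad z\in\rit^n.
\end{equation}
As in the usual analysis of the proximal point method, these inequalities telescope. With $y=c^T$, their average shows that
\begin{equation}\label{avcut}
\ell(z)=\frac1T\sum_{t=1}^T\Phi_t+\frac{\|z-y\|^2-\|z-x\|^2}{2\tau}
\quad\text{satisfies}\quad \ell\le\frac1T\sum_{t=1}^T\fmodel_t\le f.
\end{equation}
The function $\ell$ is affine, with gradient $(x-y)/\tau$. In other words, $y$ is the proximal point of $x$ for the minorant $\ell$ and the parameter $\mu/T$. We apply momentum to these longer steps.

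\begin{algorithm}\label{bpba}
{\tt Block Proximal Bundle Algorithm (BPBA)}
\begin{enumerate}
\item[0.] Choose $x^0=y^0\in\rit^n$ and an integer $T\ge1$. Set $k=0$.
\item[1.] Run a block started at $x^k$. Let $y^{k+1}$ be its last point and $\ell_k$ the function \eqref{avcut}.
\item[2.] Set
$$
x^{k+1}=y^{k+1}+\frac{k}{k+3}\,(y^{k+1}-y^k)-\frac{k+2}{2(k+3)}\,(y^{k+1}-x^k).
$$
\item[3.] Replace $k$ by $k+1$ and go to Step 1.
\end{enumerate}
\end{algorithm}

With $\lambda_k=(k+2)/2$, the coefficients in Step 2 are $\alpha_k=(\lambda_k-1)/\lambda_{k+1}$ and $\beta_k=-\lambda_k/(2\lambda_{k+1})$. This is the update with two momentum terms used in \cite{Gul92,Ouo20}, except that $\beta_k$ is negative. Updating the momentum only after a group of inner steps also occurs in the level method of \cite{LZ26a}, where the groups serve to explore the pieces of a piecewise smooth function.

Because cuts are kept, \eqref{avcut} implies that
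\begin{equation}\label{memory}
\text{every model used in block $k\ge1$ satisfies }\fmodel\ge\ell_{k-1}.
\end{equation}
The analysis uses no other property of the bundle. Cuts may thus be deleted or aggregated by any of the usual rules, provided the single affine function $\ell_{k-1}$ is retained during block $k$.

\section{Convergence analysis}\label{sec-conv}
Let $\delta_k=f(y^k)-f^*$, and let $s^k=(x^k-y^{k+1})/\tau$ be the gradient of $\ell_k$. With $\Phi_1,\ldots,\Phi_T$ the values obtained in block $k$, define
$$
h_k=\tau\|s^k\|^2,\qquad d_k=\frac1T\sum_{t=1}^T\big[f(y^{k+1})-\Phi_t\big]_+ .
$$
By \eqref{avcut},
\begin{equation}\label{lowcut}
f(z)\ge\ell_k(z)\ge f(y^{k+1})-d_k+\frac{h_k}{2}+\langle s^k,z-x^k\rangle,\qquad z\in\rit^n.
\end{equation}
The number $d_k$ plays the role of the error of the $k$th proximal step. We begin with the usual estimate for an accelerated method with errors, compare \cite{DGN14,Ouo20}. The sign of $\beta_k$ gives an additional term on the left.

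\begin{lemma}\label{lyap}
For every $K\ge1$,
$$
\lambda_{K-1}^2\delta_K+\frac14\sum_{k=0}^{K-1}\lambda_k^2h_k\le\frac{R^2}{\tau}+\sum_{k=0}^{K-1}\lambda_k^2d_k .
$$
\end{lemma}
\begin{proof}
Let $w^k=\lambda_k(x^k-y^k)+y^k-x^*$. Step 2 gives $w^{k+1}=w^k-\frac12\tau\lambda_ks^k$, hence
$$
\lambda_k\langle s^k,w^k\rangle=\frac{\|w^k\|^2-\|w^{k+1}\|^2}{\tau}+\frac{\lambda_k^2h_k}{4}.
$$
Apply \eqref{lowcut} at $z=(1-\lambda_k^{-1})y^k+\lambda_k^{-1}x^*=x^k-\lambda_k^{-1}w^k$, use the convexity of $f$, and multiply by $\lambda_k^2$. This yields
$$
\lambda_k^2\delta_{k+1}+\frac{\lambda_k^2h_k}{4}\le\lambda_k(\lambda_k-1)\delta_k+\frac{\|w^k\|^2-\|w^{k+1}\|^2}{\tau}+\lambda_k^2d_k .
$$
We have $\lambda_0=1$, $\lambda_k(\lambda_k-1)\le\lambda_{k-1}^2$ for $k\ge1$, and $\|w^0\|\le R$. Summing over $k$ gives the result.
\end{proof}

We next bound $d_k$. A step that contributes to $d_k$ reduces the remaining decrease of the block by the factor $\theta$, so only the first few contributions matter. These are controlled by the cut $\ell_{k-1}$. For $k\ge1$ put
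$$
e_k=f(y^{k+1})-\ell_{k-1}(y^{k+1})\ge0 .
$$

\begin{lemma}\label{block}
We have $Td_0\le\theta\delta_0/\sigma$. For $k\ge1$ and every integer $J\ge0$,
$$
Td_k\le J\Big(e_k+\frac{h_{k-1}+h_k}{2}+d_k\Big)+\frac{\theta^{J+1}}{\sigma}\big[f(x^k)-f(y^{k+1})\big].
$$
\end{lemma}
\begin{proof}
Consider block $k\ge0$. Write $y=y^{k+1}$, $a_t=f(c^t)-f(y)$ and $b_t=f(y)-\Phi_t$, so that $Td_k=\sum_t[b_t]_+$. By \eqref{testPhi}, $a_0\ge a_1\ge\cdots\ge a_T=0$ and
\begin{equation}\label{ab}
\sigma b_t\le\theta a_{t-1}-a_t\le\theta(a_{t-1}-a_t).
\end{equation}
If $b_t>0$, the first inequality gives $a_t\le\theta a_{t-1}$. Hence $a_t\le\theta^Ja_0$ once $J$ positive values of $b_t$ have occurred. By the second inequality, the later positive values sum to at most $\theta^{J+1}a_0/\sigma$. With $k=0$ and $J=0$ this proves the first assertion.

For $k\ge1$ it remains to bound each of the first $J$ positive values. Summing \eqref{onecut} at $z=y$ over the first $t$ steps gives
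$$
\frac\mu2\|y-c^t\|^2\le\frac\mu2\|y-x^k\|^2+\sum_{i=1}^tb_i,
\qquad\text{so}\qquad
\frac{\|y-c^t\|^2}{2\tau}\le\frac{h_k}{2}+d_k .
$$
By \eqref{memory}, $\Phi_t\ge\fmodel_t(c^t)\ge\ell_{k-1}(c^t)$. Therefore
\[
b_t\le e_k+\langle s^{k-1},y-c^t\rangle\le e_k+\frac{h_{k-1}}2+\frac{\|y-c^t\|^2}{2\tau}\le e_k+\frac{h_{k-1}+h_k}{2}+d_k .\qedhere
\]
\end{proof}

The first block is the classical method. Lemma~\ref{lyap} with $K=1$ and Lemma~\ref{block} therefore recover its known rate: for any convex $f$, after $T$ serious steps,
\begin{equation}\label{classical}
f(y^1)-f^*\le\frac{\mu R^2+\theta\delta_0/\sigma}{T}.
\end{equation}
To go further we need some regularity. We assume that, for some $L\ge\mu$ and $r\ge0$,
\begin{equation}\label{reg}
f(y+v)+f(y-v)-2f(y)\le L(\|v\|^2+r^2),\qquad y,v\in\rit^n .
\end{equation}
Under \eqref{holder} the left side is at most $2H\|v\|^{1+\nu}$. So \eqref{reg} holds for every $r>0$ with any $L\ge2Hr^{\nu-1}$. When $\nu=1$ it also holds with $r=0$ and any $L\ge H$. We choose integers $J\ge0$ and $T\ge1$ such that
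\begin{equation}\label{choice}
\theta^{J+1}\le\frac{\sigma\mu}{80L},\qquad T\ge80J .
\end{equation}
The next lemma bounds $d_k$ by a second difference of the function values, plus terms that Lemma~\ref{lyap} can absorb.

\begin{lemma}\label{recur}
Assume \eqref{reg} and \eqref{choice}. For $k\ge1$ let $\Gamma_k=\delta_{k+1}-(1+\alpha_{k-1})\delta_k+\alpha_{k-1}\delta_{k-1}$. Then
$$
80\,d_k\le\Gamma_k+2d_k+2d_{k-1}+\frac72h_k+2h_{k-1}+\frac{r^2}{\tau}.
$$
\end{lemma}
\begin{proof}
By \eqref{lowcut}, $f(2y^{k+1}-x^k)\ge f(y^{k+1})-d_k-\frac32h_k$. Applying \eqref{reg} with $y=y^{k+1}$ and $v=x^k-y^{k+1}$, we get
$$
f(x^k)-f(y^{k+1})\le d_k+\frac32h_k+L(\tau h_k+r^2).
$$
We insert this in Lemma~\ref{block} and use \eqref{choice} and $\mu\le LT$. The result is
\begin{equation}\label{dk}
80\,d_k\le e_k+2d_k+3h_k+\frac{h_{k-1}}2+\frac{r^2}{\tau}.
\end{equation}
To bound $e_k$, write $\alpha=\alpha_{k-1}\in[0,1]$ and $\beta=\beta_{k-1}<0$. By Step 2,
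$$
y^{k+1}=(1+\alpha)y^k-\alpha y^{k-1}-\beta\tau s^{k-1}-\tau s^k .
$$
We have $\ell_{k-1}(y^{k-1})\le f(y^{k-1})$, and \eqref{lowcut} gives $\ell_{k-1}(y^k)\ge f(y^k)-d_{k-1}-h_{k-1}/2$. Hence
\begin{align*}
\ell_{k-1}(y^{k+1})&=(1+\alpha)\ell_{k-1}(y^k)-\alpha\ell_{k-1}(y^{k-1})-\beta h_{k-1}-\tau\langle s^{k-1},s^k\rangle\\
&\ge(1+\alpha)f(y^k)-\alpha f(y^{k-1})-2d_{k-1}-h_{k-1}-\frac{h_{k-1}+h_k}{2}.
\end{align*}
Thus $e_k\le\Gamma_k+2d_{k-1}+\frac32h_{k-1}+\frac12h_k$, and \eqref{dk} gives the claim.
\end{proof}

We can now state the complexity estimate of BPBA.

\begin{theorem}\label{upper}
Assume \eqref{reg} and \eqref{choice}. After $K\ge1$ blocks, that is $KT$ serious steps,
$$
f(y^K)-f^*\le\frac{8\,(\mu R^2+\theta\delta_0/\sigma)}{T(K+1)^2}+\frac{K\mu r^2}{40\,T}.
$$
\end{theorem}
\begin{proof}
Let $X=\lambda_{K-1}^2\delta_K$, $S_d=\sum_{k=0}^{K-1}\lambda_k^2d_k$, $S_h=\sum_{k=0}^{K-1}\lambda_k^2h_k$ and $W=K\lambda_{K-1}^2r^2/\tau$. We have
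$$
4\lambda_k^2\Gamma_k=(k+2)^2\delta_{k+1}-(k+2)(2k+1)\delta_k+(k+2)(k-1)\delta_{k-1}.
$$
In the sum of these expressions over $k=1,\ldots,K-1$, the coefficient of $\delta_0$ is zero. For $1\le i\le K-1$, the coefficient of $\delta_i$ is at most
$$
(i+1)^2-(i+2)(2i+1)+(i+3)i=-1 .
$$
Hence $\sum_{k=1}^{K-1}\lambda_k^2\Gamma_k\le X$. Multiply the inequality of Lemma~\ref{recur} by $\lambda_k^2$ and sum. Since $\lambda_k^2\le\frac94\lambda_{k-1}^2$, we obtain
$$
80(S_d-d_0)\le X+\frac{13}{2}S_d+8S_h+W .
$$
By Lemma~\ref{lyap}, $X+8S_h\le32(R^2/\tau+S_d)$. It follows that $S_d\le2d_0+R^2/\tau+W/40$. Using Lemma~\ref{lyap} once more,
$$
X\le\frac{2R^2}{\tau}+2d_0+\frac W{40}.
$$
We conclude with $d_0\le\theta\delta_0/(\sigma T)$, $\tau=T/\mu$ and $\lambda_{K-1}=(K+1)/2$.
\end{proof}

\begin{remark}
The last term in Theorem~\ref{upper} is the accumulated error. It vanishes for smooth $f$. For Lipschitz $f$, \eqref{reg} and \eqref{choice} allow $r$ to be exponentially small in $T$. The algorithm itself uses neither $L$ nor $r$, and no tolerance has to be supplied to the bundle loop.
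\end{remark}

\section{Limits of acceleration}\label{sec-low}
By a \emph{method with $N$ serious steps} we mean a deterministic algorithm that calls SSO at most $N$ times and then names one last point. It chooses each center, and a proximity parameter at least equal to $\mu$ for each call, as an arbitrary function of all earlier answers of the oracle of $f$. This includes the answers obtained at null steps, which are not counted. All cuts are kept. The \emph{error} of the method is the least value of $f-f^*$ over the centers, the trial points and the last point. The classical method, BPBA and both algorithms of \cite{Ouo20} with the test \eqref{test} are of this type when they keep their cuts.

\subsection{A resisting oracle}
We follow Nemirovski and Yudin \cite{NY83} in revealing a maximum of affine functions one orthogonal direction at a time, and Guzm\'an and Nemirovski \cite{GN15} in smoothing it locally. The new ingredient is a sequence of steep pieces, with geometrically decreasing slopes, which is placed behind each gentle piece and forces the descent test to succeed.

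In this subsection $x^0=0$, $\mu=1$ and $n\ge3N+2$. Fix an integer $J$ with $0\le J\le N-1$, and put
$$
B=\theta^{-J}\sqrt{J+1},\qquad m=\frac1{4B^2}\le\frac14,\qquad \rho=\frac{2B^2}{m}=8B^4 .
$$
For a convex function $\varphi$, let $\varphi^\rho$ be its Moreau-Yosida regularization with parameter $\rho$. It is convex and has a $\rho$-Lipschitz gradient.

\begin{lemma}\label{local}
Let $\varphi$ be the maximum of finitely many affine pieces whose gradients have norm at most $B$.
\begin{enumerate}
\item[a)] We have $\varphi-m\le\varphi^\rho\le\varphi$, and $\nabla\varphi^\rho(z)$ is a convex combination of the gradients of the pieces.
\item[b)] Let $\psi$ be the maximum of some of the pieces. If every other piece is at most $\psi(z)-m$ at $z$, then $\varphi^\rho$ and $\psi^\rho$ have the same value and the same gradient at $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\varphi$ is $B$-Lipschitz, $\varphi^\rho\ge\varphi-B^2/(2\rho)$. The gradient of $\varphi^\rho$ is a subgradient of $\varphi$ at the proximal point. This proves a). For b), let $p$ be the proximal point of $z$ for $\psi$. Then $\|p-z\|\le B/\rho$, so every other piece is at most $\psi(p)-m+2B^2/\rho=\psi(p)$ at $p$. Thus $\varphi(p)=\psi(p)$. As $\varphi\ge\psi$, the point $p$ is also the proximal point of $z$ for $\varphi$, with the same optimal value.
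\end{proof}

The oracle maintains a set of affine pieces with maximum $\varphi$, a distinguished piece $G$ called the current \emph{gate}, a level $t$, and a counter $j\in\{0,\ldots,J\}$. Initially there is no piece, $\varphi=-\infty$, $t=0$ and $j=0$. The \emph{candidate} is the affine function
\begin{equation}\label{cand}
C=G+\theta^{-j}(t-G).
\end{equation}
For $j=0$ this is the constant $t$, so it is defined before the first gate exists. The last point named by the method is treated as one more center at which the oracle is called.

\begin{procedure}\label{resist}
{\tt Resisting Oracle (RO) at $z\in\rit^n$}
\begin{enumerate}
\item[0.] If $C(z)<\varphi(z)-m$, go to Step 3. Otherwise we say that $C$ is \emph{triggered}.
\item[1.] If $C(z)>\varphi(z)+m$, choose a unit vector $u$ orthogonal to all centers so far and to all vectors chosen earlier. If $j=0$, add the piece $t+\langle u,\cdot\rangle$, which becomes the current gate. If $j\ge1$, add the piece $C+\theta^{-j}\sqrt J\,\langle u,\cdot\rangle$, called a \emph{wall} of $G$.
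\item[2.] Replace $t$ by $t-2$. If a gate was just added, set $j=J$. Otherwise set $j=\max\{j-1,0\}$.
\item[3.] Return $\varphi^\rho(z)$ and $\nabla\varphi^\rho(z)$ for the updated $\varphi$.
\end{enumerate}
\end{procedure}

We record three facts. First, all pieces have gradients of norm at most $B$, lying in the span of the chosen vectors. By Lemma~\ref{local}a), a trial point at a center $x$ has the form $z=x-g/\mu'$, where $\mu'\ge1$ and $g$ is a convex combination of gradients of existing pieces. A new vector $u$ is therefore orthogonal to every point submitted so far, including the current one.

Second, let $u$ be the gradient of the current gate $G$. The scalar product of $u$ with the gradient of a piece is $1$ for $G$, negative for the walls of $G$, and $0$ for older pieces. Hence $\langle g,u\rangle\le1$, and a trial point $z$ computed while $G$ is current satisfies
\begin{equation}\label{slow}
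G(z)\ge G(x)-1 .
\end{equation}

Third, when a piece $P$ is added, Lemma~\ref{local}b) shows that the cut returned is $P^\rho=P-\|\nabla P\|^2/(2\rho)\ge P-m$. All cuts are below $\varphi$, and all are kept. So whenever \eqref{qp} is solved,
\begin{equation}\label{close}
\varphi-m\le\fmodel\le\varphi .
\end{equation}

Let $\varphi_z$ denote the function $\varphi$ just after a given call at $z$. In all cases, the candidate $C$ examined in this call satisfies
\begin{equation}\label{Cz}
C(z)\le\varphi_z(z)+m .
\end{equation}

\begin{lemma}\label{consist}
Consider a call of RO at $z$, made at level $t$. Then $\varphi_z(z)\ge t-m$, and every piece $P$ added in a later call satisfies $P(z)\le\varphi_z(z)-m$.
\end{lemma}
\begin{proof}
Let $C$, $G$, $j$ be the data at the start of the call. If $j=0$, the terms involving $G$ below are omitted. By \eqref{cand}, $t$ is a convex combination of $C(z)$ and $G(z)\le\varphi_z(z)$. So \eqref{Cz} gives the first assertion.

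We claim that every candidate $C'$ following $C$ satisfies $C'(z)\le\varphi_z(z)+m-2$. Let $t'\le t-2$ and $j'$ be its level and counter. If no gate has been added in between, then $j'\le j$ and
$$
C'=(1-\theta^{j-j'})G+\theta^{j-j'}C-\theta^{-j'}(t-t'),
$$
so the claim follows from \eqref{Cz}. Otherwise $C'$ is built on a gate $G'$ that was added in this call or later, at a level $t''\le t$. Then $G'(z)=t''$ by orthogonality, and $t'\le t''-2$. Hence $C'(z)\le t''-2\le t-2\le\varphi_z(z)+m-2$.

A piece added in a later call has the same value at $z$ as the candidate from which it comes. If that candidate is $C$, then $C$ was not triggered at $z$, and $C(z)<\varphi_z(z)-m$. Otherwise the claim applies, and $m-2\le-m$.
\end{proof}

The descent test enters through the following lemma.

\begin{lemma}\label{two}
At most two candidates are triggered during one call of SSO.
\end{lemma}
\begin{proof}
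Let $x$ be the center. Let $C$ be the first candidate triggered during the call, with level $t$ and counter $j$, and let $C'$ be the next candidate. Note that $C$ is the candidate examined at $x$.

\emph{Case 1: $j\ge1$.} Put $\kappa=\theta^{-j}$, so that $C'=G+\theta\kappa(t-2-G)$ and $\theta\kappa\ge1$. Suppose that $C'$ is triggered at a trial point $z$, and write $f(x)$, $f(z)$ for the values returned by RO. By \eqref{Cz}, \eqref{close}, Lemma~\ref{local}a) and Step 0,
$$
f(x)\ge C(x)-2m,\qquad\fmodel(z)\ge G(z)-m,\qquad f(z)\le C'(z)+m .
$$
By \eqref{slow},
$$
\theta C(x)+\sigma G(z)-C'(z)=2\theta\kappa-\theta(\kappa-1)[G(x)-G(z)]\ge\theta\kappa\ge1 .
$$
Hence $\theta f(x)+\sigma\fmodel(z)-f(z)\ge1-3m>0$. The test \eqref{test} holds at $z$, and the call ends.

\emph{Case 2: $j=0$ and a gate $G$ is added.} Then $G(x)=t$. By \eqref{slow}, every later trial point $z$ of the call satisfies $G(z)\ge t-1$. Thus
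$$
C'(z)=G(z)+\theta^{-J}(t-2-G(z))\le\varphi(z)-1,
$$
and $C'$ is not triggered during the call.

\emph{Case 3: $j=0$, no gate is added, and $C$ is triggered at a trial point $z$.} Then $\varphi(z)\ge t-m$ and $C'=t-2$. Let $p$ be the proximal point of $x$ for $\varphi$, with the parameter $\mu'\ge1$ of the call. Let $z'$ be $z$ or any later trial point computed while $\varphi$ is unchanged, and let $\fmodel$ be the model that produced it. Adding the strong convexity inequalities of the two proximal problems and using \eqref{close}, we get
$$
\mu'\|z'-p\|^2\le\varphi(z')-\fmodel(z')+\fmodel(p)-\varphi(p)\le m .
$$
Hence $\varphi(z')\ge\varphi(z)-2B\sqrt m\ge t-m-1>t-2+m$. Again $C'$ is not triggered during the call.

\emph{Case 4: $j=0$, no gate is added, and $C$ is triggered at $x$.} Then $C'$ also has counter $0$. If it is triggered, this happens at a trial point, and the argument of Case 2 or Case 3 applies to $C'$. No third candidate is triggered.
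\end{proof}

\subsection{The minimax error}
\begin{theorem}\label{lower}
Let $\sigma\in(0,1)$, $\mu,R>0$, $0\le J\le N-1$ and $n\ge3N+2$. For every method with $N$ serious steps there is a differentiable convex function $f$ on $\rit^n$ such that
\begin{enumerate}
\item[a)] $f$ has a minimizer within distance $R$ of $x^0$, and $f(x^0)-f^*\le\mu R^2$;
\item[b)] for every $\nu\in[0,1]$, $f$ satisfies \eqref{holder} with $H=8\mu\,\theta^{-4J}(J+1)^{5/2}(R/N^{3/2})^{1-\nu}$;
\item[c)] the error of the method on $f$ is at least $\dfrac{(J+1)\,\mu R^2}{120\,N^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
First take $x^0=0$ and $\mu=1$, and run the method against RO. By Lemma~\ref{two}, at most $2N$ candidates are triggered before the last point, and at most $2N+1$ in all. There are at most $N+1$ centers, so the vectors $u$ can be chosen in $\rit^n$. Every call is made at a level $t\ge-4N$. With the final $\varphi$, define
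$$
f_0=\big(\max\{\varphi,-10N\}\big)^\rho .
$$
By Lemmas~\ref{consist} and~\ref{local}b), all answers of RO are values and gradients of $f_0$. The run is therefore the run of the method on $f_0$. Every value returned is at least $-4N-2m\ge-5N$.

We now construct a minimizer $z^*$ in the span of the chosen vectors. If $u$ belongs to a gate added at level $t$, set $\langle u,z^*\rangle=-(t+10N)$. If it belongs to a wall added at level $t$, set $\langle u,z^*\rangle=-(t+10N)/\sqrt J$. Then every gate and every wall equals $-10N$ at $z^*$. Hence $f_0(z^*)=\min f_0=-10N$, and the error of the method is at least $5N$.

At least $J$ candidates are triggered between the additions of two gates. So the number of gates is at most $1+2N/(J+1)\le3N/(J+1)$. Each gate has at most $J$ walls, and together they contribute at most $2(10N)^2$ to $\|z^*\|^2$. Therefore
$$
\|z^*\|^2\le R_0^2:=\frac{600\,N^3}{J+1}.
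$$
All pieces are nonpositive at the origin, so $f_0(0)-\min f_0\le10N\le R_0^2$.

In the general case put $a=R/R_0$ and $f(z)=\mu a^2f_0((z-x^0)/a)$. A call of SSO for $f$ with parameter $\mu'\ge\mu$ corresponds to a call for $f_0$ with parameter $\mu'/\mu\ge1$. We construct $f_0$ for the method rescaled in this way. Then a) holds, and the error is at least $5N\mu a^2$, which is c). Finally, since $2B\le\rho$,
$$
\|\nabla f(z)-\nabla f(z')\|\le\mu\min\{\rho\|z-z'\|,\,2aB\}\le\mu\rho\,a^{1-\nu}\|z-z'\|^\nu .
$$
As $\rho=8\theta^{-4J}(J+1)^2$ and $a\le\sqrt{J+1}\,R/N^{3/2}$, this gives b).
\end{proof}

Let $\mathcal F$ be the class of convex functions, in all dimensions, that satisfy \eqref{holder} and property a) of Theorem~\ref{lower}. Let $\mathcal E_N$ be the infimum, over all methods with $N$ serious steps, of the largest error over $f\in\mathcal F$ and over the choices of subgradients by the oracle.

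\begin{theorem}\label{main}
Let $q$ and $\Lambda$ be given by \eqref{Lambda}, and assume $q\ge1$. Then
$$
c_1\,\mu R^2\min\Big\{\frac1N,\frac{1+\Lambda}{N^2}\Big\}\le\mathcal E_N\le c_2\,\mu R^2\min\Big\{\frac1N,\frac{1+\Lambda}{N^2}\Big\},
$$
where $c_1,c_2>0$ depend only on $\sigma$, and are absolute constants for $\sigma\in[1/2,1)$. The upper bound is attained by BPBA with the fixed parameter $\mu$ and a suitable block length.
\end{theorem}
\begin{proof}
For the upper bound, \eqref{reg} holds with $r=R/N^{3/2}$ and $L=2q\mu$. The integers
\begin{equation}\label{Tchoice}
J=\Big\lceil\frac{\ln(160q/\sigma)}{\ln(1/\theta)}\Big\rceil,\qquad T=80J
\end{equation}
satisfy \eqref{choice}. If $N\ge T$, apply Theorem~\ref{upper} with $K=\lfloor N/T\rfloor$. Since $K+1\ge N/T$, $K\le N$ and $\delta_0\le\mu R^2$, the error is at most
$$
\frac{8T\mu R^2}{\sigma N^2}+\frac{\mu R^2}{40N^2}\le\frac{9T\mu R^2}{\sigma N^2}.
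$$
If $N<T$, one block of length $N$ has error at most $\mu R^2/(\sigma N)$ by \eqref{classical}. In both cases $\mathcal E_N\le9\mu R^2\min\{N,T\}/(\sigma N^2)$. The ratio $T/(1+\Lambda)$ is bounded in terms of $\sigma$, and it is at most $800$ if $\sigma\ge1/2$.

For the lower bound, let $\bar\theta=\min\{\theta,1/2\}$, $\bar\Lambda=\ln q/\ln(1/\bar\theta)$ and $J=\min\{N-1,\lfloor\bar\Lambda/7\rfloor\}$. Since $J+1\le2^J$,
$$
\theta^{-4J}(J+1)^{5/2}\le\bar\theta^{-7J}\le q .
$$
A method whose parameters are at least $\mu$ also has parameters at least $\mu/8$. We apply Theorem~\ref{lower} with $\mu/8$ in place of $\mu$. By the last display the resulting function belongs to $\mathcal F$, and
$$
\mathcal E_N\ge\frac{(J+1)\mu R^2}{960\,N^2}\ge\frac{\mu R^2\min\{N,1+\bar\Lambda\}}{7680\,N^2}.
$$
Finally, $\bar\Lambda$ is $\Lambda$ times a positive factor depending only on $\sigma$, and $\bar\Lambda=\Lambda$ if $\sigma\ge1/2$.
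\end{proof}

\subsection{Special cases}
\subsubsection{No bound on the regularity}
Take $J=N-1$ in Theorem~\ref{lower}. For every $\sigma<1$ and every method, some Lipschitz convex function with property a) forces an error of at least $\mu R^2/(120N)$. By \eqref{classical}, the classical method is optimal up to the factor $120/\sigma$. In particular, G\"uler's estimate $O(\mu R^2/N^2)$, which holds for all convex functions, has no counterpart under the descent test.

\subsubsection{Lipschitz functions}
Let $\nu=0$ and fix $H=2M$, $\mu$, $R$ and $\sigma$. As $N\to\infty$, Theorem~\ref{main} gives
$$
\mathcal E_N=\Theta\Big(\frac{\mu R^2\ln N}{N^2}\Big).
$$
Thus, as $\varepsilon\to0$, accuracy $\varepsilon$ requires $\Theta\big(\sqrt{(\mu R^2/\varepsilon)\ln(1/\varepsilon)}\big)$ serious steps. Neither $M$ nor $R$ has to be known. Indeed $q\le2N^3$ as soon as $N\ge(M/(\mu R))^{2/3}$, and we may then replace $q$ by $2N^3$ in \eqref{Tchoice}.

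\subsubsection{Smooth functions}
Let $\nu=1$ and $H\ge\mu$. Then $q=H/\mu$ does not depend on $N$. The rate is $1/N^2$, but its constant must grow like $1+\ln(H/\mu)/\ln(1/\theta)$.

Here the null steps are also easy to count. Consider a call of SSO at a center $x$ with $\nabla f(x)\ne0$. Let $z^i$, $\fmodel^i$ and $\Phi^i$ be its successive trial points, models and optimal values, and put $D_i=f(x)-\Phi^i$. If the test fails at $z^i$ with $i\ge2$, then
$$
\theta D_i\le\theta[f(x)-\fmodel^i(z^i)]<f(z^i)-\fmodel^i(z^i)\le\frac H2\|z^i-z^{i-1}\|^2\le\frac H\mu(D_{i-1}-D_i).
$$
The third inequality uses the cut at $z^{i-1}$. The last one uses $\fmodel^i\ge\fmodel^{i-1}$ and the strong convexity of \eqref{qp}. Moreover,
$$
D_1\le\frac{\|\nabla f(x)\|^2}{2\mu},\qquad D_i\ge f(x)-F_\mu(x)\ge\frac{\|\nabla f(x)\|^2}{2(H+\mu)}.
$$
So a call contains at most $1+\ln(1+H/\mu)/\ln(1+\theta\mu/H)$ null steps. By Theorem~\ref{upper} with $r=0$, BPBA reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ calls to the oracle of $f$ in total, for every fixed $\sigma\in(0,1)$ and $\mu>0$.

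\section{Conclusion}\label{sec-con}
We have determined the best rate obtainable by moving the stability centers of a proximal bundle method that uses the classical descent test. Compared with exact proximal steps, the test costs one logarithmic factor in the error. This factor depends on the regularity of $f$, and it cancels the acceleration when no regularity bound is given. Momentum at every serious step can stall, while momentum between blocks of ordinary serious steps is optimal and requires keeping only one additional cut.

Except in the smooth case, our estimates count serious steps, and the total number of oracle calls remains subject to the bounds of \cite{NY83}. The lower bound concerns deterministic methods that keep their cuts. It therefore limits every guarantee that is valid for all bundle management rules, but it does not cover a particular deletion rule that delays the test by extra null steps. We have not tried to optimize the constants, and we have not studied the practical choice of $T$.

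\end{document}
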